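# Minimal Separators in Continuous Petri Nets: The Approximation Threshold Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondin and Esparza have proved that, if a marking of a continuous Petri net cannot reach another one, then one can compute in polynomial time a separator, i.e., an inductive invariant of linear arithmetic that contains the first marking and not the second. They left open how to obtain minimal separators.

We settle this question for quantifier-free separators, measured by the number of distinct hyperplanes that they test. We prove that: (a) on every instance, the minimum equals the length of a shortest sequence of state-equation, siphon and trap steps that refutes reachability; (b) a separator within a factor $3/2$ of the minimum is computable in polynomial time; (c) achieving any smaller constant factor is NP-hard. The same holds for the locally closed bi-separators of Blondin and Esparza, measured by the number of independent linear functions of a marking that they use.

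We further show that the quadratic size of their construction is optimal for disjunctive normal form: for some nets with $3n$ transitions, every separator in this form has at least $n(n+1)/2$ occurrences of atomic propositions.

## 1. Introduction

In a continuous Petri net, transitions may fire by arbitrary positive amounts. Reachability is then decidable in polynomial time [FH15], which makes the model a useful overapproximation of ordinary Petri nets [BFHH17]. A negative answer can be explained by a *separator*: a formula that holds at the source marking, is preserved by firing, and fails at the target marking.

Blondin and Esparza [BE24] introduced *locally closed bi-separators*, which yield separators, can be computed in polynomial time, and can be checked in NC. For a net with transitions $T$, their formula has at most $2|T|+1$ clauses of at most $2|T|+1$ atomic propositions each. They name minimal explanations as a direction for research, and suggest using separators for abstraction refinement. For both purposes, a natural cost is the number of distinct *hyperplanes* tested by the formula. These are the predicates that a reader must understand, or that an abstraction must track.

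In this paper, we determine how far this cost can be reduced. A separator may have arbitrary real coefficients and any Boolean structure, so the minimum does not look like a combinatorial quantity. Yet it is one. The algorithm of Fraca and Haddad [FH15] discards transitions by means of three tests, based on the state equation, on siphons, and on traps. Call a sequence of such tests a *refutation* if it ends in a contradiction, and let $\kappa$ be the length of a shortest one. We prove that, on every instance, every quantifier-free separator tests at least $\kappa$ hyperplanes, and that some separator tests exactly $\kappa$. Moreover, some locally closed bi-separator uses only $\kappa$ linear functions of a marking. So, in this measure, efficient checking comes at no cost.

It remains to choose the order of the tests. The best of six fixed periodic orders is always within a factor $3/2$ of optimal. Our main lower bound states that, unless P = NP, no polynomial-time algorithm guarantees a smaller constant factor, even for arc weights at most 2 and markings with entries in $\{0,1\}$. If one counts occurrences of atomic propositions instead of hyperplanes, we obtain a 2-approximation and NP-hardness below $9/8$.

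We further consider the worst-case size of formulas in disjunctive normal form (DNF). We give nets for which linearly many clauses of linear size are necessary, whether or not the formula is locally closed. Hence, both size bounds of [BE24] are optimal up to constant factors, and simultaneously so.

We are not aware of published lower bounds on the size of separators for continuous Petri nets. For the discrete semantics, size lower bounds appear in [CJ21], and separators made of one half-space are studied in [CF21]. The closest optimization problem that we know is to minimize the dimension of a lexicographic ranking function. Over the rationals, it is solved greedily for some classes of such functions [ADFG10] and is NP-complete for another [BG15].

Ordering our tests is also related to the shortest common supersequence problem for three-letter words without equal neighbours, which is NP-complete [Dar00, LT13], and to precedence-constrained class sequencing, which has a $(c+1)/2$-approximation for $c$ classes [CFS07]. Cycling through the letters is a standard idea for such problems, as is amplifying a gap by composing an instance with itself [JL95]. Our reduction starts from the hardness of hypergraph vertex cover [DGKR05], and uses codes that are list-decodable from insertions, in the sense of [HSS18].

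Section 2 fixes the terminology. Section 3 defines refutations and turns them into bi-separators, and Section 4 proves the converse. Sections 5 and 6 give the approximation algorithm and the matching hardness result. Section 7 proves the quadratic lower bound.

## 2. Preliminaries

**Vectors and words.** We write $\mathbb R_+$ for the nonnegative reals and $[1..n]$ for $\{1,\dots,n\}$. The support $\operatorname{supp}(\mathbf x)$ of a vector is the set of its nonzero coordinates. For $X\subseteq P$, we let $\mathbf x(X)=\sum_{p\in X}\mathbf x(p)$, and we identify $\mathbb R^X$ with the vectors of $\mathbb R^P$ whose support lies in $X$. A *subword* of a word is obtained by deleting letters. A word is *proper* if no two consecutive letters are equal.

**Petri nets.** A (continuous) Petri net $\mathcal N$ has finite sets $P$ of places and $T$ of transitions. Each $t\in T$ has vectors $\Delta_t^-,\Delta_t^+\in\mathbb N^P$, with supports ${}^\bullet t$ and $t^\bullet$, and an effect $\Delta_t=\Delta_t^+-\Delta_t^-$. We describe transitions as reactions, such as $p\to 2p+q$. The matrix with columns $\Delta_t$ is denoted by $\mathbf F$.

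A *marking* is a vector of $\mathbb R_+^P$. For $\alpha>0$, we write $\mathbf m\xrightarrow{\alpha t}\mathbf m'$ if $\mathbf m\ge\alpha\Delta_t^-$ and $\mathbf m'=\mathbf m+\alpha\Delta_t$. Reachability refers to finite sequences of such steps. The net $\mathcal N_U$ keeps only the transitions of $U\subseteq T$.

Throughout, $\mathbf s$ is the source marking and $\mathbf g$ is the target marking. We call $(\mathcal N,\mathbf s,\mathbf g)$ an *instance* if $\mathbf s$ cannot reach $\mathbf g$. Inputs of algorithms are rational.

**Formulas.** An *atomic proposition*, or atom, is an inequality $\mathbf a\cdot\mathbf x\le b$ or $\mathbf a\cdot\mathbf x<b$ with real coefficients. It is *homogeneous* if $b=0$. A *formula* is a Boolean combination of atoms, with variables ranging over $\mathbb R_+$. In particular, all our formulas are quantifier-free. A *clause* is a conjunction of atoms.

### 2.1. Separators and their size

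A *separator* is a formula $\varphi(\mathbf m)$ that holds at $\mathbf s$, fails at $\mathbf g$, and whose set of solutions is closed under firing.

We recall the certificates of [BE24, Section 4.1]. Let $\psi$ and $\psi'$ be atoms over pairs of markings. We say that $\psi$ *$t$-implies* $\psi'$

- *forward* if $\psi(\mathbf m,\mathbf m')$ and $\mathbf m'\xrightarrow{\alpha t}\mathbf m''$ imply $\psi'(\mathbf m,\mathbf m'')$;
- *backward* if $\psi(\mathbf m,\mathbf m')$ and $\mathbf m''\xrightarrow{\alpha t}\mathbf m$ imply $\psi'(\mathbf m'',\mathbf m')$.

A clause $t$-implies another one, in a given direction, if every atom of the second is $t$-implied by some atom of the first. A homogeneous DNF formula is *locally closed* if, for each $t\in T$ and each direction, each of its clauses $t$-implies one of its clauses. It is a *locally closed bi-separator* if, in addition, it holds at $(\mathbf s,\mathbf s)$ and $(\mathbf g,\mathbf g)$ and fails at $(\mathbf s,\mathbf g)$. In that case, $\varphi(\mathbf s,\cdot)$ is a separator [BE24, Propositions 2.4 and 4.4].

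**Definition 2.1.** The *length* of a formula is its number of occurrences of atoms. Its *hyperplanes* are the sets $\{\mathbf x:\mathbf a\cdot\mathbf x=b\}$ given by its atoms with $\mathbf a\neq\mathbf 0$. The *dimension* of a formula $\varphi(\mathbf m)$ is the dimension of the span of its coefficient vectors $\mathbf a$. For a formula $\varphi(\mathbf m,\mathbf m')$, with atoms $\mathbf a\cdot\mathbf m+\mathbf a'\cdot\mathbf m'\sim b$, we take the span in $\mathbb R^P$ of all vectors $\mathbf a$ and $\mathbf a'$.

The dimension of a separator is at most its number of hyperplanes, which is at most its length.

## 3. Refutations

### 3.1. Three operators

We view the three conditions of [FH15] as operators on sets of transitions. For $U\subseteq T$, let

- $\mathrm{fw}(U)$ be the least $X\supseteq\operatorname{supp}(\mathbf s)$ such that ${}^\bullet u\subseteq X$ implies $u^\bullet\subseteq X$ for all $u\in U$;
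- $\mathrm{bw}(U)$ be the least $X\supseteq\operatorname{supp}(\mathbf g)$ such that $u^\bullet\subseteq X$ implies ${}^\bullet u\subseteq X$ for all $u\in U$;
- $\mathrm{sol}(U)=\{\mathbf x\in\mathbb R_+^T:\mathbf s+\mathbf F\mathbf x=\mathbf g,\ \operatorname{supp}(\mathbf x)\subseteq U\}$.

The set $P\setminus\mathrm{fw}(U)$ is a siphon of $\mathcal N_U$: once empty, it stays empty. The set $P\setminus\mathrm{bw}(U)$ is a trap of $\mathcal N_U$: once marked, it stays marked.

**Definition 3.1.** We add to the subsets of $T$ a new least element $\bot$. The operators $\mathsf E$, $\mathsf S$ and $\mathsf R$ fix $\bot$, and act on sets as follows:

$$
\begin{aligned}
\mathsf E(U)&=\textstyle\bigcup_{\mathbf x\in\mathrm{sol}(U)}\operatorname{supp}(\mathbf x)&&\text{if }\mathrm{sol}(U)\ne\emptyset,\\
\mathsf S(U)&=\{u\in U:{}^\bullet u\subseteq\mathrm{fw}(U)\}&&\text{if }\operatorname{supp}(\mathbf g)\subseteq\mathrm{fw}(U),\\
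\mathsf R(U)&=\{u\in U:u^\bullet\subseteq\mathrm{bw}(U)\}&&\text{if }\operatorname{supp}(\mathbf s)\subseteq\mathrm{bw}(U).
\end{aligned}
$$

If the side condition fails, then the value is $\bot$. A *refutation* is a word over $\{\mathsf E,\mathsf S,\mathsf R\}$ whose letters, applied from left to right, map $T$ to $\bot$. We denote by $\kappa$ the length of a shortest refutation.

**Lemma 3.2.** *A word that has a refutation as a subword is a refutation. Every shortest refutation is proper and has length at most $|T|+1$.*

*Proof.* Each operator is monotone and never enlarges its argument, which gives the first claim. Each operator is also idempotent, since $\mathrm{sol}(\mathsf E(U))=\mathrm{sol}(U)$, $\mathrm{fw}(\mathsf S(U))=\mathrm{fw}(U)$ and $\mathrm{bw}(\mathsf R(U))=\mathrm{bw}(U)$ whenever the value is not $\bot$. So a shortest refutation is proper. Finally, each of its letters but the last removes a transition. ∎

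**Example 3.3.** The running example of [BE24] has transitions

$$t_1:p_1\to p_2,\quad t_2:2p_1+p_4\to p_3+p_4,\quad t_3:2p_1+p_2\to p_1+p_3,\quad t_4:p_3\to p_4,$$

with $\mathbf s=(2,0,0,0)$ and $\mathbf g=(0,0,1,0)$. The word $\mathsf{ESR}$ is a refutation: $\mathsf E$ removes $t_4$, then $\mathsf S$ removes $t_2$, and then $\mathsf R$ yields $\bot$. The bi-separator of [BE24, Example 5.2] has dimension 3. However, $\mathrm{bw}(T)=\{p_3\}$, so $\mathsf R$ alone is a refutation. It corresponds to the separator $\mathbf m(\{p_1,p_2,p_4\})>0$.

### 3.2. From refutations to bi-separators

The next proposition rearranges the construction of [BE24, Theorem 5.1], so that the tests may come in any order and each of them costs one linear function.

**Proposition 3.4.** *From a refutation $w_1\cdots w_k$, one can compute in polynomial time:*

1. *a locally closed bi-separator of dimension at most $k$;*
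2. *a separator with at most $k$ hyperplanes, whose length is at most $k$ plus the number of letters $\mathsf E$ in $w_1\cdots w_{k-1}$.*

*In particular, if a refutation exists, then $\mathbf s$ cannot reach $\mathbf g$.*

*Proof.* Let $U_0=T$ and $U_i=w_i(U_{i-1})$. By truncating the word, we may assume that $U_{k-1}\ne\bot$. We associate two atoms $\theta_i$ and $\chi_i$ with step $i$. Write $U=U_{i-1}$.

- *Case $w_i=\mathsf S$.* Let $Q=P\setminus\mathrm{fw}(U)$, $\theta_i=(\mathbf m(Q)>0)$ and $\chi_i=(\mathbf m'(Q)\le0)$.
- *Case $w_i=\mathsf R$.* Let $R=P\setminus\mathrm{bw}(U)$, $\theta_i=(\mathbf m'(R)>0)$ and $\chi_i=(\mathbf m(R)\le0)$.
- *Case $w_i=\mathsf E$.* Let $\theta_i=(\mathbf y\cdot\mathbf m<\mathbf y\cdot\mathbf m')$ and $\chi_i=(\mathbf y\cdot\mathbf m\le\mathbf y\cdot\mathbf m')$, for the following vector $\mathbf y$.

  If $i=k$, then Farkas' lemma gives $\mathbf y$ with $\mathbf y\cdot\Delta_u\ge0$ for all $u\in U$, and $\mathbf y\cdot\mathbf g<\mathbf y\cdot\mathbf s$.

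  If $i<k$, then for each $t\in U\setminus U_i$ the maximum of $\mathbf x(t)$ over $\mathrm{sol}(U)$ is 0. By linear programming duality, some $\mathbf y_t$ satisfies $\mathbf y_t\cdot\Delta_u\ge0$ for all $u\in U$, $\mathbf y_t\cdot\Delta_t\ge1$, and $\mathbf y_t\cdot(\mathbf g-\mathbf s)=0$. We take $\mathbf y=\sum_t\mathbf y_t$.

In all cases, the following properties hold.

(i) For $u\in U_{i-1}$, each of $\theta_i$ and $\chi_i$ $u$-implies itself in both directions.

(ii) For $i<k$ and $u\in U_{i-1}\setminus U_i$, the atom $\chi_i$ $u$-implies $\theta_i$ in both directions.

(iii) Every pair $(\mathbf m,\mathbf m)$ satisfies $\theta_i\lor\chi_i$. The pair $(\mathbf s,\mathbf g)$ violates every $\theta_i$, and violates $\chi_k$.

Property (i) holds because $Q$ is a siphon, $R$ is a trap, and $\mathbf y\cdot\Delta_u\ge0$. Property (iii) follows from the definitions. For (ii), if $w_i=\mathsf E$, then $\mathbf y\cdot\Delta_u>0$. If $w_i=\mathsf S$, then $u$ consumes from $Q$. So the forward implication is vacuous, and the backward one holds because every marking that enables $u$ marks $Q$. The case of $\mathsf R$ is symmetric.

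Let
$$\varphi=\bigvee_{i=1}^k(\chi_1\land\dots\land\chi_{i-1}\land\theta_i)\ \lor\ (\chi_1\land\dots\land\chi_k).$$
By (iii), $\varphi$ holds at every pair $(\mathbf m,\mathbf m)$ and fails at $(\mathbf s,\mathbf g)$. Consider a transition $u$ and a clause whose largest index is $i$. If $u\in U_{i-1}$, then the clause $u$-implies itself by (i). Otherwise, $u\in U_{j-1}\setminus U_j$ for some $j<i$. The clause contains $\chi_1,\dots,\chi_j$, so it $u$-implies the $j$-th clause by (i) and (ii). Thus, $\varphi$ is a locally closed bi-separator. Each step adds at most one to its dimension.

For the second item, write $\varphi$ as $\theta_1\lor(\chi_1\land(\theta_2\lor(\chi_2\land\cdots(\theta_k\lor\chi_k))))$ and substitute $\mathbf s$ for $\mathbf m$. In a step $\mathsf S$ or $\mathsf R$, one of the two atoms becomes constant and can be eliminated. In a step $\mathsf E$, the two atoms have the same hyperplane. If $w_k=\mathsf E$, then $\theta_k\lor\chi_k$ simplifies to $\chi_k$. ∎

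## 4. A characterization of minimal separators

We now show that no separator, however it was found, has a dimension below $\kappa$. We use a standard observation (see, e.g., [FH15]).

**Lemma 4.1.** *Let $U\subseteq T$. There are markings $\mathbf s'$, arbitrarily close to $\mathbf s$, that have support $\mathrm{fw}(U)$ and are reachable from $\mathbf s$ in $\mathcal N_U$. There are markings $\mathbf g'$, arbitrarily close to $\mathbf g$, that have support $\mathrm{bw}(U)$ and reach $\mathbf g$ in $\mathcal N_U$.*

*Proof.* Follow the computation of the least fixed point $\mathrm{fw}(U)$, and fire each transition that it uses by an amount so small that no place is emptied. The second claim is symmetric. ∎

The idea of the lower bound is to observe markings only through the linear functions that occur in the separator. We show that one of the three operators always removes a dimension from what can be observed. The argument applies to arbitrary invariants, definable or not.

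**Theorem 4.2.** *Let $I$ be a set of markings that is closed under firing, with $\mathbf s\in I$ and $\mathbf g\notin I$. Let $L:\mathbb R^P\to\mathbb R^k$ be a linear map such that membership of a marking $\mathbf m$ in $I$ depends only on $L\mathbf m$. Then there is a refutation of length at most $k$.*

*Proof.* A *frame* is a triple $(U,X,V)$, where $U\subseteq T$, $X\subseteq P$ and $V$ is a linear subspace of $\mathbb R^X$, such that:

- (F1) $X$ contains $\operatorname{supp}(\mathbf s)$, $\operatorname{supp}(\mathbf g)$, and ${}^\bullet u\cup u^\bullet$ for all $u\in U$;
- (F2) $V$ contains $\mathbf g-\mathbf s$, and $\Delta_u$ for all $u\in U$;
- (F3) $\mathbf s+V$ contains a marking with support $X$.

We prove, by induction on $\dim L(V)$, that for each frame some word of length at most $\dim L(V)$ maps $U$ to $\bot$. The theorem is the case of the frame $(T,P,\mathbb R^P)$.

Fix a frame. Let $W=L(V)$, and let $D$ be the set of markings of $\mathbf s+V$ with support $X$. This set is convex and nonempty. Since $L\mathbf s\ne L\mathbf g$, we have $\dim W\ge1$. So we are done if some operator maps $U$ to $\bot$. Assume that none does. It suffices to find a frame $(U',X',V')$ with $U'\in\{\mathsf E(U),\mathsf S(U),\mathsf R(U)\}$ and $L(V')\subsetneq W$.

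Let $V_{\mathsf S}=V\cap\mathbb R^{\mathrm{fw}(U)}$ and $V_{\mathsf R}=V\cap\mathbb R^{\mathrm{bw}(U)}$. The triples
$$(\mathsf S(U),\mathrm{fw}(U),V_{\mathsf S})\quad\text{and}\quad(\mathsf R(U),\mathrm{bw}(U),V_{\mathsf R})$$
are frames. Indeed, (F1) and (F2) follow from Definition 3.1, and Lemma 4.1 provides (F3). Hence, we may assume that
$$L(V_{\mathsf S})=L(V_{\mathsf R})=W.\tag{1}$$
We show that $\mathsf E$ then makes progress. Let $\mathbf s'$ and $\mathbf g'$ be any markings as in Lemma 4.1. Both belong to $\mathbf s+V$.

*Step 1: there are $\mathbf c,\mathbf c'\in D$ with $L\mathbf c=L\mathbf s'$ and $L\mathbf c'=L\mathbf g'$.*

Note that $\mathrm{fw}(U)\subseteq X$ by (F1). Pick $\mathbf d\in D$. By (1), some $\mathbf v\in V_{\mathsf S}$ satisfies $L\mathbf v=L(\mathbf d-\mathbf s')$. Let $\mathbf c=\mathbf s'+\delta(\mathbf d-\mathbf s'-\mathbf v)$. Then $\mathbf c\in\mathbf s+V$ and $L\mathbf c=L\mathbf s'$. For small $\delta>0$, the vector $\mathbf c$ is positive on $\mathrm{fw}(U)$, because $\mathbf s'$ is. On $X\setminus\mathrm{fw}(U)$, it equals $\delta\mathbf d$. So $\mathbf c\in D$. We obtain $\mathbf c'$ in the same way from $V_{\mathsf R}$.

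Since $\mathbf s'\in I$ and $\mathbf g'\notin I$, we have $\mathbf c\in I$ and $\mathbf c'\notin I$.

*Step 2: the vector $L(\mathbf g'-\mathbf s')$ is not in the cone generated by $\{L\Delta_u:u\in U\}$.*

Otherwise, $L(\mathbf c'-\mathbf c)=L\mathbf F\mathbf x$ for some $\mathbf x\ge\mathbf 0$ with support in $U$. Let $\mathbf c_j=\mathbf c+\frac jN(\mathbf c'-\mathbf c)$ for $0\le j\le N$. On $X$, these markings are bounded below by a positive constant independent of $N$, and transitions of $U$ consume only from $X$. So, for large $N$, we can start in any $\mathbf c_j$ and fire each $u\in\operatorname{supp}(\mathbf x)$ in turn by $\mathbf x(u)/N$. This leads to $\mathbf c_j+\mathbf F\mathbf x/N$, which has the same image under $L$ as $\mathbf c_{j+1}$. Thus, $\mathbf c_j\in I$ implies $\mathbf c_{j+1}\in I$. We obtain $\mathbf c'\in I$, a contradiction.

*Step 3: a frame for $\mathsf E(U)$.*

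By Step 2 and Farkas' lemma in $W$, some unit vector of $W$ has a nonnegative product with each $L\Delta_u$, for $u\in U$, and a negative product with $L(\mathbf g'-\mathbf s')$. Let $\mathbf s'$ and $\mathbf g'$ tend to $\mathbf s$ and $\mathbf g$, and let $\mathbf y\in W$ be an accumulation point of these unit vectors. The function $f(\mathbf v)=\mathbf y\cdot L\mathbf v$ satisfies
$$f(\Delta_u)\ge0\ \text{ for all }u\in U,\qquad f(\mathbf g-\mathbf s)\le0.$$
Let $V'=\{\mathbf v\in V:f(\mathbf v)=0\}$. As $\mathbf y$ is a nonzero vector of $W$, we have $L(V')\subsetneq W$.

We check that $(\mathsf E(U),X,V')$ is a frame. Condition (F1) is inherited. The set $\mathrm{sol}(U)$ is nonempty, and each of its elements $\mathbf x$ satisfies
$$0\ge f(\mathbf g-\mathbf s)=\sum_{u\in U}\mathbf x(u)f(\Delta_u)\ge0.$$
So $f$ vanishes on $\mathbf g-\mathbf s$ and on $\Delta_u$ for all $u\in\mathsf E(U)$, which is (F2). Finally, take any $\mathbf s',\mathbf g',\mathbf c,\mathbf c'$ as in Step 1. Since $f$ does not decrease along runs of $\mathcal N_U$,
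$$f(\mathbf c')=f(\mathbf g')\le f(\mathbf g)=f(\mathbf s)\le f(\mathbf s')=f(\mathbf c).$$
Hence, $f$ takes the value $f(\mathbf s)$ at some point of the segment from $\mathbf c$ to $\mathbf c'$. This point lies in $D\cap(\mathbf s+V')$, which is (F3). ∎

**Corollary 4.3.** *Every instance satisfies $\kappa\le\min(|P|,|T|+1)$. Moreover, $\kappa$ equals each of the following:*

1. *the least number of hyperplanes of a separator;*
2. *the least dimension of a separator;*
3. *the least dimension of a locally closed bi-separator.*

*Proof.* For the bound, apply Theorem 4.2 to the set of markings reachable from $\mathbf s$ and the identity map, and then use Lemma 3.2.

The three minima are at most $\kappa$ by Proposition 3.4. A separator of dimension $k$ satisfies the hypothesis of Theorem 4.2, with the rows of $L$ forming a basis of the span of its coefficient vectors. So the first two minima are at least $\kappa$. So is the third, because passing from $\varphi$ to $\varphi(\mathbf s,\cdot)$ does not increase the dimension. ∎

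In particular, irrational coefficients never reduce the number of hyperplanes. Further, deciding whether an instance has a separator with at most $k$ hyperplanes is in NP.

## 5. Approximating minimal separators

A shortest refutation is proper, so at each position it continues with one of two letters. We serve the two possibilities with the two cyclic orders on the alphabet.

**Theorem 5.1.** *Given an instance, one can compute in polynomial time a locally closed bi-separator of dimension at most $(3\kappa-1)/2$, and a separator with at most $(3\kappa-1)/2$ hyperplanes and length less than $2\kappa$.*

*Proof.* Consider the six infinite words $(xyz)^\omega$, where $xyz$ is a permutation of $\mathsf{ESR}$. Apply them to $T$ in parallel, letter by letter, until one of them yields $\bot$. Let $k$ be the number of steps.

Let $w$ be a shortest refutation. Two of the six words start with $w_1$, and they follow opposite cyclic orders. For distinct letters $x$ and $y$, the distance from an $x$ to the next $y$ is 1 in one of these words and 2 in the other. As $w$ is proper, its leftmost embeddings in the two words end at positions whose sum is $2+3(\kappa-1)$. By Lemma 3.2, $k\le(3\kappa-1)/2$.

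Each step is computed by linear programming or by a fixed-point iteration. We conclude with Proposition 3.4. At most $(k+1)/3$ of the first $k-1$ letters are $\mathsf E$, so the separator has length at most $(4k+1)/3<2\kappa$. ∎

Every separator has length at least $\kappa$. So the algorithm also approximates the length of a shortest separator within a factor 2.

## 6. Improving on 3/2 is NP-hard

The algorithm of Theorem 5.1 tries the same six orders on every net. In this section, we prove that its ratio is nevertheless optimal.

**Theorem 6.1.** *Approximating $\kappa$ within any constant factor smaller than $3/2$ is NP-hard. This holds even if all arc weights are at most 2 and $\mathbf s,\mathbf g\in\{0,1\}^P$.*

Section 6.1 shows that nets can simulate circuits in which each gate waits for one of the three letters. Section 6.2 builds such a circuit from a hypergraph, and Section 6.3 analyzes it.

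### 6.1. From circuits to Petri nets

A *circuit* is a finite acyclic graph of and-gates and or-gates, with a designated output gate. Each gate carries a letter of $\{\mathsf E,\mathsf S,\mathsf R\}$, and adjacent gates carry different letters. An and-gate has one *trigger*, namely the possibly empty set of its predecessors. An or-gate has at least one predecessor, and has one trigger $\{\zeta\}$ for each predecessor $\zeta$.

A *schedule* is an infinite word $w_1w_2\cdots$ in which all three letters occur infinitely often. Given a schedule and a start time $\tau\in\mathbb N$, we assign times in topological order:

- the time of a trigger $Z$ of a gate with letter $x$ is the least $j$ such that $w_j=x$ and $j$ exceeds both $\tau$ and the times of all gates of $Z$;
- the time of a gate is the least time of its triggers.

We write $G(\tau)$ for the time of the output of circuit $G$, leaving the schedule implicit. This function is nondecreasing, and $G(\tau)>\tau$.

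**Proposition 6.2.** *Let $G$ be a circuit whose output carries $\mathsf S$ and has a single trigger. One can construct in polynomial time an instance, with arc weights at most 2 and $\mathbf s,\mathbf g\in\{0,1\}^P$, such that for every schedule the shortest prefix that is a refutation has length $G(0)$.*

*Proof.* Each gate becomes a transition. For each gate $\gamma$ and each trigger $Z$ of $\gamma$, we create a place $p$. We call $\gamma$ the *owner* of $p$, and give $p$ the letter of its owner. The table lists all arcs adjacent to $p$, and the auxiliary transitions that we add for $p$. To *read* $p$ means to consume and produce one token in $p$.

| Letter of $p$ | $\mathbf s(p)$ and $\mathbf g(p)$ | Each gate of $Z$ | The owner | Auxiliary transitions |
|---|---|---|---|---|
| $\mathsf E$ | 1 | produces one token | consumes one token | $p\to\emptyset$ |
| $\mathsf S$ | 0 | produces one token | reads $p$ | $p\to2p$, $\ p\to\emptyset$ |
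| $\mathsf R$ | 0 | consumes one token | reads $p$ | $2p\to p$, $\ \emptyset\to p$ |

There is one exception: the place $p_{\mathrm{out}}$ of the output has $\mathbf g(p_{\mathrm{out}})=1$.

Fix a schedule and the start time 0. The time of a place is that of its trigger. At step $j$, call a gate or place *alive* if its time exceeds $j$. Let $U_j$ consist of the alive gates and the auxiliary transitions of the alive places. We show by induction that $w_1\cdots w_j$ maps $T$ to $U_j$ for $j<G(0)$, and to $\bot$ for $j=G(0)$. Clearly, $U_0=T$.

Let $j<G(0)$ and $U=U_j$. Transitions of $U$ are adjacent only to alive places, and $p_{\mathrm{out}}$ is alive. Call an alive place *ready* if no gate of its trigger is alive. The places with time $j+1$ are exactly the ready places with letter $w_{j+1}$. So we must show that $w_{j+1}$ removes from $U$ exactly the owners and auxiliary transitions of these places, except that it yields $\bot$ if $p_{\mathrm{out}}$ is among them.

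- *Case $w_{j+1}=\mathsf S$.* The set $\mathrm{fw}(U)$ contains all $\mathsf E$-places, as they are marked in $\mathbf s$. It contains all alive $\mathsf R$-places, due to $\emptyset\to p$. An alive $\mathsf S$-place that is not ready receives a token from an alive gate whose letter is not $\mathsf S$. Such a gate consumes only from alive $\mathsf E$- and $\mathsf R$-places, so the place belongs to $\mathrm{fw}(U)$.

  A ready $\mathsf S$-place does not belong to $\mathrm{fw}(U)$: it is empty in $\mathbf s$, and every transition of $U$ that produces in it also consumes from it. Thus, $\mathsf S(U)=\bot$ iff $p_{\mathrm{out}}$ is ready. Otherwise, $\mathsf S$ removes the transitions that consume from ready $\mathsf S$-places, as required.

- *Case $w_{j+1}=\mathsf R$.* The set $\mathrm{bw}(U)$ contains all $\mathsf E$-places, so $\mathsf R(U)\neq\bot$. It contains all alive $\mathsf S$-places, due to $p\to\emptyset$. An alive $\mathsf R$-place that is not ready is an input of an alive gate whose letter is not $\mathsf R$. Such a gate produces only in alive $\mathsf E$- and $\mathsf S$-places, so the place belongs to $\mathrm{bw}(U)$.

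  A ready $\mathsf R$-place does not belong to $\mathrm{bw}(U)$: it is empty in $\mathbf g$, and every transition of $U$ that consumes from it also produces in it. Thus, $\mathsf R$ removes the transitions that produce in ready $\mathsf R$-places, as required.

- *Case $w_{j+1}=\mathsf E$.* If $p$ is a ready $\mathsf E$-place, then no transition of $U$ produces in $p$, and $\mathbf s(p)=\mathbf g(p)$. So every vector of $\mathrm{sol}(U)$ vanishes on the owner and the auxiliary transition of $p$.

  We construct a solution that is positive on all other transitions of $U$. Give value 2 to the alive $\mathsf S$- and $\mathsf R$-gates, and value 1 to the alive $\mathsf E$-gates that own no ready place. An alive $\mathsf E$-place that is not ready receives at least 2 and loses at most 1 to its owner. So it is balanced by a positive value of its auxiliary transition. An alive $\mathsf S$- or $\mathsf R$-place has two auxiliary transitions, with effects $+1$ and $-1$, so its equation can be met with positive values for both. Each remaining place is adjacent only to transitions of value 0, and has equal entries in $\mathbf s$ and $\mathbf g$.

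This completes the induction. Since refutations exist, $\mathbf s$ cannot reach $\mathbf g$ by Proposition 3.4. ∎

### 6.2. From hypergraphs to circuits

We reduce from the following problem. The result is proved in [DGKR05] for weighted hypergraphs. As noted there, the weights can be removed by duplicating vertices.

**Theorem 6.3** ([DGKR05]). *For every $\eta>0$, it is NP-hard to distinguish hypergraphs on $n$ vertices that have a vertex cover of size at most $\eta n$ from those in which every vertex cover has size at least $(1-\eta)n$.*

We also need a family of words such that only a bounded number of them fit together in a short window. The proof of the next lemma is in the appendix.

**Lemma 6.4.** *Fix $\varepsilon\le1/10$ such that $1/\varepsilon$ is a positive integer, and let $\lambda=12/\varepsilon^2$. Given $N\ge2$, let $\ell=4\lceil\log_2N\rceil/\varepsilon^2$. In time polynomial in $N$, one can compute proper words $c_1,\dots,c_N$ of length $\ell$, all starting with $\mathsf E$, such that each word of length $(3/2-\varepsilon)\ell$ has $c_i$ as a subword for at most $\lambda$ indices $i$.*

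A *module* is a circuit whose gates without predecessors carry $\mathsf E$, and whose output does not. We build modules in three ways.

- A proper word that starts with $\mathsf E$ and does not end with $\mathsf E$ is a module, namely a path of and-gates.
- The product $G\cdot G'$ takes disjoint copies of $G$ and $G'$, and connects the output of $G$ to each gate of $G'$ without predecessors. Its output is that of $G'$. We have $(G\cdot G')(\tau)=G'(G(\tau))$.
- The module $\operatorname{And}_iG_i$ takes disjoint copies of the $G_i$, and feeds their outputs to an and-gate with letter $\mathsf E$. This gate is followed by the output, an and-gate with letter $\mathsf S$. The module $\operatorname{Or}_iG_i$ is the same, except that the gate with letter $\mathsf E$ is an or-gate.

Fix $\varepsilon$ and $\lambda$ as in Lemma 6.4. Choose constants $d\in\mathbb N$ and $\eta$ with
$$2^d\ge2\lambda/\varepsilon^2\quad\text{and}\quad\eta=\varepsilon/d.$$
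Let $H$ be a hypergraph on $[1..n]$, where $n\ge2$, given as a nonempty set of nonempty edges. Apply Lemma 6.4 with $N=n^d$, and index the words as $c_z$ with $z\in[1..n]^d$.

A sequence $z$ over $[1..n]$ of length $d-r$ is said to have *level* $r$. We define a module $G_z$ by induction on the level. At level 0, $G_z$ is the word $c_z$, followed by $\mathsf S$ if it ends with $\mathsf E$. At level $r\ge1$, let the *delay* be the word $D_r=(\mathsf{ES})^{\ell n^{r-1}}$, and let
$$A_{z,v}=G_{z1}\cdots G_{z(v-1)}\cdot D_r\cdot G_{zv}\cdots G_{zn},\qquad G_z=\operatorname*{And}_{e\in H}\ \operatorname*{Or}_{v\in e}\ A_{z,v}.$$
Let $G$ be the module of the empty sequence, which has level $d$. As $d$ is constant, $G$ is computable in polynomial time. It satisfies the hypothesis of Proposition 6.2. Let $M=\ell n^d$ be the total length of the words $c_z$.

### 6.3. The gap

All branches $A_{z,v}$ traverse the same $n$ blocks, and differ only in the position of the delay. If $H$ has a small vertex cover, then a schedule can afford to pause at each of its vertices.

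**Proposition 6.5.** *If $H$ has a vertex cover $C$ with $|C|\le\eta n$, then there is a word $u$ with $|u|\le(1+3\varepsilon)M$ such that $G(0)\le|u|$ for every schedule that starts with $u$. Moreover, the concatenation of all words $c_z$, in lexicographic order of $z$, is a subword of $u$.*

*Proof.* We define words $u_z$ such that $G_z(\tau)\le\tau+|u_z|$ whenever the schedule spells $u_z$ from position $\tau+1$ on. At level 0, let $u_z$ be the word $G_z$. At level $r\ge1$, take $u_{z1}\cdots u_{zn}$, insert $D_r$ before $u_{zv}$ for each $v\in C$, and append $\mathsf{ESES}$.

By induction and monotonicity, $A_{z,v}(\tau)\le\tau+|u_z|-4$ for all $v\in C$. Since $C$ meets every edge, the last four letters suffice for all modules $\operatorname{Or}$ and then for the module $\operatorname{And}$.

Let $M_r$ be the largest length of $u_z$ at level $r$. We have $M_0\le\ell+1$ and $M_r\le nM_{r-1}+2\eta\ell n^r+4$. Since $\sum_{r\ge1}4/n^r\le4$ and $\varepsilon\ell\ge5$,
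$$M_d\le(\ell+5+2d\eta\ell)\,n^d\le(1+3\varepsilon)M.$$
We take for $u$ the word of level $d$. ∎

Now assume that every vertex cover of $H$ has size at least $(1-\eta)n$, and fix any schedule. Intuitively, to be fast, the schedule must serve almost every block quickly twice: once for branches whose delay is still to come, and once for branches that have passed it. The demand doubles at each level, whereas only $\lambda$ words $c_z$ can be served quickly at any one time.

Formally, let $\beta=(3/2-2\varepsilon)\ell$. A *hit* is a pair $(z,j)$, where $z$ has level 0 and $j$ is a positive multiple of $\varepsilon\ell$, such that $c_z$ is a subword of $w_{j-\varepsilon\ell+1}\cdots w_{j+\beta}$. This window has length $(3/2-\varepsilon)\ell$, so each $j$ occurs in at most $\lambda$ hits. For $z$ of any level, let $h_z(\tau,\tau')$ be the number of hits $(z',j)$ such that $z$ is a prefix of $z'$ and $\tau<j\le\tau'$.

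**Lemma 6.6.** *Under this assumption on $H$, if $z$ has level $r$ and $G_z(\tau)\le\tau'$, then*
$$\tau'-\tau\ \ge\ \beta\left((1-r\eta)\,n^r-2^{-r}h_z(\tau,\tau')\right).$$

*Proof.* We proceed by induction on $r$. For $r=0$, the claim is trivial if $\tau'-\tau\ge\beta$. Otherwise, let $j$ be the least multiple of $\varepsilon\ell$ that exceeds $\tau$. The window of $j$ contains positions $\tau+1,\dots,\tau'$, so $(z,j)$ is a hit. Further, $j\le\tau+\ell\le\tau'$. Hence, $h_z(\tau,\tau')\ge1$ and the right-hand side is at most 0.

Let $r\ge1$ and $C=\{v\in[1..n]:A_{z,v}(\tau)\le\tau'\}$. As $G_z(\tau)\le\tau'$, the set $C$ is a vertex cover, and so $|C|\ge(1-\eta)n$. We define the earliest and the latest traversal of the blocks, without any delay:
$$a_0=\tau,\quad a_v=G_{zv}(a_{v-1}),\qquad\quad b_n=\tau',\quad b_{v-1}=\max\{i\in\mathbb N:G_{zv}(i)\le b_v\}.$$
Since $C\ne\emptyset$, and removing a delay cannot increase any time, we have $a_n\le\tau'$. By downward induction, every $b_v$ is well defined and $b_v\ge a_v$. Thus, both sequences increase within $[\tau,\tau']$.

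For $v\in C$, unfolding $A_{z,v}(\tau)\le b_n$ from the right gives $D_r(a_{v-1})\le b_{v-1}$. Hence,
$$a_{v-1}+2\ell n^{r-1}\le b_{v-1}.\tag{2}$$

Let $\rho=\beta(1-(r-1)\eta)n^{r-1}$ and $\sigma=\beta2^{-(r-1)}$. Note that $0\le\rho\le2\ell n^{r-1}$. The induction hypothesis for $zv$ applies to both intervals $(a_{v-1},a_v]$ and $(b_{v-1},b_v]$. It bounds the length of each from below by $\rho$ minus $\sigma$ times its value of $h_{zv}$. We claim that, for all $v\in C$,
$$(a_v-a_{v-1})+(b_v-b_{v-1})\ \ge\ 2\rho-\sigma\,h_{zv}(\tau,\tau').\tag{3}$$
If $a_v-a_{v-1}\ge\rho$, then (3) follows from the bound for the second interval. Otherwise, $a_v\le b_{v-1}$ by (2). The two intervals are then disjoint, so no hit is counted twice, and (3) is the sum of the two bounds.

For $v\notin C$, the left-hand side of (3) is nonnegative. Moreover, $\sum_vh_{zv}(\tau,\tau')=h_z(\tau,\tau')$. Summing over $v$, we obtain
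$$2(\tau'-\tau)\ \ge\ (a_n-a_0)+(b_n-b_0)\ \ge\ 2\rho(1-\eta)n-\sigma\,h_z(\tau,\tau').$$
The lemma follows, since $(1-(r-1)\eta)(1-\eta)\ge1-r\eta$. ∎

**Proposition 6.7.** *If every vertex cover of $H$ has size at least $(1-\eta)n$, then $G(0)\ge(3/2-5\varepsilon)M$ for every schedule.*

*Proof.* Let $\tau'=G(0)$. There are at most $\lambda\tau'/(\varepsilon\ell)$ hits $(z,j)$ with $j\le\tau'$. By Lemma 6.6, $\beta\le2\ell$ and the choice of $d$,
$$\tau'\ \ge\ \beta(1-\varepsilon)n^d-\frac{2\lambda}{\varepsilon2^d}\,\tau'\ \ge\ \beta(1-\varepsilon)n^d-\varepsilon\tau'.$$
Since $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$, we get $\tau'\ge(3/2-2\varepsilon)(1-2\varepsilon)M\ge(3/2-5\varepsilon)M$. ∎

*Proof of Theorem 6.1.* Apply Proposition 6.2 to $G$. In the resulting instance, $\kappa$ is the minimum of $G(0)$ over all schedules. By Propositions 6.5 and 6.7, the two cases of Theorem 6.3 yield, respectively,
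$$\kappa\le(1+3\varepsilon)M\qquad\text{and}\qquad\kappa\ge(3/2-5\varepsilon)M.$$
The ratio of these bounds tends to $3/2$ as $\varepsilon$ tends to 0. ∎

By Corollary 4.3 and Theorem 5.1, the threshold is therefore exactly $3/2$, for hyperplanes of separators as well as for the dimension of locally closed bi-separators. The reduction also applies to length.

**Corollary 6.8.** *Approximating the least length of a separator within any constant factor smaller than $9/8$ is NP-hard.*

*Proof.* Before applying Proposition 6.2, permute the letters in $G$ so that $\mathsf E$ becomes a least frequent letter in the concatenation of the words $c_z$. If the output no longer carries $\mathsf S$, append a new output that does.

In the first case of Theorem 6.3, Proposition 6.5 gives a refutation of length at most $(1+3\varepsilon)M+1$ with at most $(1/3+3\varepsilon)M$ letters $\mathsf E$. By Proposition 3.4, some separator has length at most $(4/3+6\varepsilon)M+1\le(4/3+7\varepsilon)M$. In the second case, every separator has length at least $\kappa\ge(3/2-5\varepsilon)M$. The ratio tends to $9/8$. ∎

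## 7. Separators in DNF need quadratic size

Proposition 3.4 yields nested formulas of linear length, but their disjunctive normal form is quadratic, like that of [BE24, Theorem 5.1]. We show that this cannot be avoided. The following nets force every separator to describe a lexicographic order.

**Theorem 7.1.** *For every $n\ge1$, there is an instance with $2n$ places and $3n$ transitions for which every separator in DNF has distinct clauses $\varphi_1,\dots,\varphi_n$, where $\varphi_i$ has at least $i$ atoms. The same holds for every locally closed bi-separator.*

*Proof.* The second claim follows from the first by substituting $\mathbf s$ for the first argument. The places are $p_1,q_1,\dots,p_n,q_n$, in this order. For each $i\in[1..n]$, there are transitions
$$t_i:p_i\to q_i,\qquad t_i':q_i\to2q_i+p_{i+1},\qquad t_i'':q_i\to\emptyset,$$
where $p_{n+1}$ is omitted. Let $\mathbf s(p_i)=1$ and $\mathbf s(q_i)=0$ for all $i$. Let $\mathbf g$ be $\mathbf s$ with an extra token in $q_n$. The *sign* of a vector is the sign of its first nonzero entry, or 0 if there is none.

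The markings $\mathbf m$ such that $\mathbf m-\mathbf s$ has nonpositive sign are closed under firing. Indeed, only the transitions $t_i'$ have an effect of positive sign. If such a marking enables $t_i'$, then $\mathbf m(q_i)>0$, so the first nonzero entry of $\mathbf m-\mathbf s$ precedes $q_i$ and is not changed by $t_i'$. Hence, $\mathbf s$ cannot reach $\mathbf g$.

*Claim: if $\mathbf m(q_i)>0$, then $\mathbf m$ reaches every marking that agrees with it on the places before $q_i$.* We use downward induction on $i$. Fire $t_i'$ repeatedly until $q_i$, and $p_{i+1}$ if $i<n$, exceed their desired values. If $i<n$, lower $p_{i+1}$ to its desired value with $t_{i+1}$. This marks $q_{i+1}$, so the induction hypothesis lets us set all places from $q_{i+1}$ on. Finally, lower $q_i$ with $t_i''$. This proves the claim.

Let $\varphi$ be a separator in DNF. From now on, we consider only markings in which all places $q_i$ are empty. We represent such a marking by $\mathbf z\in(-\infty,1]^n$, where $\mathbf z(i)=1-\mathbf m(p_i)$. Let $\mathbf z(i)$ be the first nonzero entry. If it is positive, then $\mathbf s$ reaches the marking, by firing $t_i$ by $\mathbf z(i)$ and using the claim. If it is negative, then the marking reaches $\mathbf g$, by firing $t_i$ by $-\mathbf z(i)$ and using the claim. So $\varphi$ holds for all $\mathbf z$ of positive sign and fails for all $\mathbf z$ of negative sign.

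Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors, let $\mathbf e_{n+1}=\mathbf 0$, and let $\mathbf z_{i,\delta}=\delta\mathbf e_i-\mathbf e_{i+1}$ for $0<\delta<1$. These vectors have positive sign. So, for each $i$, some clause $\varphi_i$ holds at $\mathbf z_{i,\delta}$ for arbitrarily small values of $\delta$.

Suppose that $\varphi_i=\varphi_j$ for some $i<j$. By taking limits, $-\mathbf e_{i+1}$ satisfies the nonstrict version of every atom of this clause. The clause also holds at some $\mathbf z_{j,\delta}$, and hence at the midpoint $(\mathbf z_{j,\delta}-\mathbf e_{i+1})/2$. This vector has negative sign, a contradiction.

Suppose that $\varphi_i$ has fewer than $i$ atoms. Then their linear parts, as functions of $\mathbf z$, all vanish on some nonzero $\mathbf v$ in the span of $\mathbf e_1,\dots,\mathbf e_i$. Scale $\mathbf v$ so that its first nonzero entry is $-1$. Take $\delta$ such that $\varphi_i$ holds at $\mathbf z_{i,\delta}$, and small enough that $\mathbf z_{i,\delta}+2\delta\mathbf v$ has all entries at most 1. This vector satisfies $\varphi_i$ and has negative sign, again a contradiction. ∎

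## 8. Conclusion

We have determined the least number of hyperplanes in a quantifier-free separator of a continuous Petri net: it is the length of a shortest refutation by the state equation, siphons and traps. This number can be approximated within $3/2$ in polynomial time, together with a certificate of the kind that [BE24] checks in NC. Every smaller constant factor is NP-hard. For DNF, the quadratic worst-case size obtained in [BE24] is optimal up to a constant factor.

For the length of a shortest separator, our bounds do not match: unless P = NP, the best constant ratio lies between $9/8$ and 2. A natural first step is to decide whether Theorem 4.2 has a weighted version for length, in which every letter $\mathsf E$ before the last position counts twice.

## Appendix A. Deferred proof

Random codes are known to be list-decodable from insertions [HSS18]. We need a version for proper words. We derandomize it with an exponential potential, in the manner of [GHSZ02].

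*Proof of Lemma 6.4.* Let $b=\lceil\log_2N\rceil=\varepsilon^2\ell/4$ and $q=2^b\ge N$. Draw $c$ uniformly among the $2^{\ell-1}$ proper words of length $\ell$ that start with $\mathsf E$.

Fix a word $u$ of length $(3/2-\varepsilon)\ell$, extend it to a schedule, and consider the leftmost embedding of $c$. Each letter of $c$ after the first is uniform among two candidates, and at most one of them is the next letter of the schedule. So, whatever the previous letters, the embedding advances by two or more positions with probability at least $1/2$. The number of such long steps therefore stochastically dominates a binomial variable with parameters $\ell-1$ and $1/2$.

If $c$ is a subword of $u$, then there are at most $(1/2-\varepsilon)\ell$ long steps. This is below the mean of the binomial variable by $\varepsilon\ell-1/2\ge\varepsilon\ell/2$. By Hoeffding's inequality,
$$\Pr[c\text{ is a subword of }u]\ \le\ e^{-\varepsilon^2\ell/2}\ \le\ q^{-2}.$$

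We choose the words one at a time. Let $n_i(u)$ be the number of indices $j\le i$ such that $c_j$ is a subword of $u$. Let $\Phi_i=\sum_uq^{n_i(u)}$, where $u$ ranges over all words of length $(3/2-\varepsilon)\ell$. For a random choice of $c_{i+1}$, the expectation of $\Phi_{i+1}$ is at most $(1+1/q)\Phi_i$. We take a word $c_{i+1}$ that minimizes $\Phi_{i+1}$. This gives
$$\Phi_N\ \le\ (1+1/q)^N\,3^{3\ell/2}\ \le\ e\cdot3^{3\ell/2}\ \le\ 2^{3\ell}.$$
Hence, $n_N(u)\le3\ell/b=\lambda$ for every $u$. The exhaustive searches take time $2^{O(\ell)}\cdot N^{O(1)}$, which is polynomial in $N$ for fixed $\varepsilon$. ∎
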